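\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LPQ}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}}}
\newcommand{\LPQc}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}_{\mathrm{c}}}}
\newcommand{\FOCL}{\ensuremath{\mathrm{FOCL}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\sn}{{\sim}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Log}{\mathrm{Log}}

\title{Interpolation and the Maximality of a First-Order Paraconsistent Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interpolation and First-Order Maximality}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
This paper is about the logics obtained by adding axiom schemas to the
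paraconsistent first-order logic \LPQ, in a language with equality and
without function symbols.
It is shown that such a logic has Craig interpolation iff it can be
axiomatized by cardinality statements, asserted outright or on the
condition of a contradiction.
In particular, cardinality statements are the only way to strengthen
classical first-order logic by schemas without losing interpolation.
It follows that \LPQ\ with two-valued equality has no proper extension
by schemas that has interpolation and is paraconsistent on every finite
domain.
A criterion is given for which of $2^{19}$ three-valued logics are
maximal in this sense.
Without equality, exactly five extensions have interpolation and exactly
six have the Beth property.
Unrestricted maximality is shown to be degenerate: in a recursively
enumerable, maximally paraconsistent logic with the usual laws for
conjunction, disjunction and the quantifiers, a contradiction entails a
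finite bound on the number of parts into which the domain can be divided.

\medskip\noindent
\textbf{Mathematics Subject Classification:}
Primary 03B53, 03C40; Secondary 03B10, 03B50
\end{abstract}

\section{Introduction}
\label{sect-intro}

Classical logic allows any conclusion to be drawn from a contradiction,
and paraconsistent logics do not.
Since da Costa~\cite{dC74}, it has been asked of a paraconsistent logic
that it has a first-order version and that it keeps as much of classical
logic as possible.
For propositional logics, the second demand has been made precise in
terms of maximality and has been met many times, for instance by Sette's
P$^1$~\cite{Set73} and by a family of 8192 three-valued logics that
includes it~\cite{CCM07,AAZ11a,AAZ11b}.

In~\cite{Mid20}, Middelburg studies \LPQ, which adds an implication and
a falsity constant to Priest's LPQ~\cite{Pri79} and is a notational
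variant of CLuNs~\cite{BC04} and first-order J$_3$~\cite{DOt85}.
He embeds it into first-order classical logic (\FOCL) and lists the
properties that make it close to \FOCL.
The two maximality properties on that list are stated for the
propositional fragment only, and he notes that they do not distinguish
\LPQ\ from its three-valued rivals.
This leaves the question whether, and in what sense, the first-order
logic is maximal.

The difficulty is already present in classical logic.
Classical propositional logic has no consistent proper extension by
axiom schemas.
\FOCL\ has many: one may add that there are exactly seven individuals,
or that every linear order has a last element, or everything that is
true in all stable structures.
Each such schema can also be added to \LPQ\ on the condition of a
contradiction, which gives a logic between \LPQ\ and \FOCL.

The main result of this paper (Theorem~\ref{thm-main}) is that Craig
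interpolation excludes all of these extensions except those that merely
count individuals.
Throughout, the language has no function symbols, and an extension is an
extension by axiom schemas.
The main result and its proof have the following consequences.
\begin{itemize}
\item
\LPQ\ with two-valued equality has no proper extension that has
interpolation and is paraconsistent on every finite domain
(Corollary~\ref{cor-max}).
The three-valued first-order versions of P$^1$ considered below do not
share this property (Theorem~\ref{thm-rich}).
\item
An extension of \FOCL\ has interpolation iff it is axiomatized by
sentences of pure equality (Corollary~\ref{cor-classical}).
\item
Without equality, exactly five extensions of \LPQ\ have interpolation
and exactly six have the Beth property, the trivial logic included
(Theorem~\ref{thm-six}).
\end{itemize}
It is also shown that some restriction on the competing logics is
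needed.
If a paraconsistent logic with the usual laws for $\land$, $\lor$,
$\forall$, and $\exists$ is recursively enumerable and maximal outright,
then a contradiction bounds the number of distinguishable individuals
(Theorem~\ref{thm-nogo}).

The closest earlier results concern particular extensions.
The theorems of Craig and Beth fail over finite
structures~\cite{Haj77,Gur84}; see also the survey~\cite{tCC25}.
On the positive side, it is a familiar fact that axioms of pure equality
preserve interpolation, and there is a continuum of superintuitionistic
predicate logics with equality that have interpolation~\cite{Mak97}.
The converse proved here appears to be new even for classical logic.
It is a first-order counterpart of Maksimova's classification of the
superintuitionistic propositional logics with
interpolation~\cite{Mak77}.
It differs from results in abstract model theory~\cite{Vaa25} in that
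the language is kept fixed and the set of laws is enlarged.

The paper proceeds as follows.
First, \LPQ\ and its extensions are described
(Section~\ref{sect-logic}) and unrestricted maximality is examined
(Section~\ref{sect-limits}).
Next, the core of the argument is carried out in classical model theory
(Section~\ref{sect-core}) and transferred to \LPQ\
(Section~\ref{sect-main}).
Then, the language without equality (Section~\ref{sect-noeq}) and other
three-valued logics (Section~\ref{sect-other}) are treated.
Section~\ref{sect-concl} contains closing remarks.

\section{The Logic \LPQ\ and its Extensions}
\label{sect-logic}

This section recalls the logic and its relation to classical logic.
After that, extensions, their models, and the properties to be
classified are introduced.
Standard facts of classical model theory are used as they are found
in~\cite{CK90}.

\subsection{Language and interpretation}

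There are countably many predicate symbols of each arity $\geq 0$, and
$p$ and $q$ denote symbols of arity $0$.
A \emph{signature} is a finite, possibly empty, set of predicate symbols.
Formulas are built from predicate symbols, variables, $=$, and $\F$ by
means of $\neg$, $\land$, $\lor$, $\supset$, $\forall$, and $\exists$.
We write $\sn A$ for $A \supset \F$.
A sentence is \emph{pure} if it contains no predicate symbols.

The truth values are $\vf < \vb < \vt$.
A \emph{structure} $\bA$ consists of a non-empty domain $U$, a function
$U^k \to \{\vt,\vb,\vf\}$ for each $k$-ary symbol of its signature, and a
set $G \subseteq U$.
The value of $d = e$ is $\vf$ if $d$ and $e$ are different.
The value of $d = d$ is $\vb$ if $d \in G$ and $\vt$ otherwise.
The constant $\F$ has value $\vf$.
Negation exchanges $\vt$ and $\vf$ and fixes $\vb$, $\land$ and $\forall$
take minima, and $\lor$ and $\exists$ take maxima.
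The value of $A \supset B$ is $\vt$ if that of $A$ is $\vf$, and is the
value of $B$ otherwise.
A formula \emph{holds} under an assignment if its value is not $\vf$,
and it is \emph{valid} if it always holds.

A structure is \emph{consistent} if no atomic formula takes the value
$\vb$ in it.
In that case no formula does.
\FOCL\ is identified with the set of formulas that hold in all consistent
structures.

The \emph{size} of a set is a natural number or $\infty$; infinite
cardinalities are not distinguished.
The \emph{profile} of a structure consists of the size of $G$, the size
of $U \setminus G$, and the information whether the structure is
consistent.

\subsection{Translation into classical logic}

With a structure $\bA$ we associate the classical structure $\bA^*$ on
the same domain.
It has the unary relation $G$ and, for each predicate symbol $P$, the
relation $P^+$ of tuples at which $P$ holds and the relation $P^\vb$ of
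tuples at which $P$ has value $\vb$.
The classical structures of this form are those with
$P^\vb \subseteq P^+$ for all~$P$.
The next lemma is a two-way version of the embedding in~\cite{Mid20}.

\begin{lemma}
\label{lem-trans}
For each formula $A$ and truth value $v$, some classical formula defines
in every $\bA^*$ the tuples at which $A$ has value $v$ in $\bA$.
For each classical formula $\varphi$, some formula has value $\vt$ in
$\bA$ where $\varphi$ is true in $\bA^*$, and $\vf$ elsewhere.
Neither translation introduces free variables or unrelated predicate
symbols, and formulas without $=$ correspond to classical formulas
without $=$ and $G$.
\end{lemma}
\begin{proof}
The first translation is obtained by induction on $A$, because the value
of a compound formula depends only on the values of its components or on
the set of values of its instances.
For the second, replace $P^+(\bar x)$, $P^\vb(\bar x)$, $G(x)$, and
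$x = y$ by $\sn\sn P(\bar x)$,
$\sn\sn(P(\bar x) \land \neg P(\bar x))$, $\sn\sn\neg(x = x)$, and
$\sn\sn(x = y)$, respectively.
\qed
\end{proof}

Hence the compactness and L\"owenheim--Skolem theorems carry over.
Two classical structures with only unary relations are elementarily
equivalent iff their corresponding \emph{cells}, i.e.\ the intersections
that use each relation or its complement, have the same size.
Thus two structures satisfy the same pure sentences iff they agree on the
sizes of $G$ and $U \setminus G$.

\subsection{Extensions and their models}

A \emph{substitution} replaces atomic formulas $P(\bar x)$ uniformly by
formulas $C_P(\bar x,\bar z)$, where $\bar z$ are parameters and bound
variables are renamed to avoid capture.
An \emph{extension} is a set $L$ of formulas that contains the valid
formulas and is closed under modus ponens, generalization, and
substitution.
For finite $\Gamma$, we write $\Gamma \vdash_L A$ if
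$\bigwedge\Gamma \supset A$ belongs to $L$.
So extensions are the logics obtained by adding axiom schemas to the
natural deduction system of~\cite{Mid20}.
$L$ is \emph{paraconsistent} if $p, \neg p \nvdash_L q$.

A structure is a \emph{model} of $L$ if all members of $L$ in its
signature hold in it under all assignments.
By compactness, $\Gamma \vdash_L A$ iff $A$ holds whenever $\Gamma$ does
in the models of $L$, in any fixed signature that covers $\Gamma$ and $A$.

A structure $\bB$ is \emph{definable in} $\bA$ if it has the same $U$ and
$G$ and each of its predicates is given in $\bA$ by a formula with
parameters.
We write $\Log(\bA)$ for the set of formulas that hold in all structures
definable in $\bA$ that interpret their symbols.

\begin{lemma}
\label{lem-models}
$\Log(\bA)$ is an extension, and $\bA$ is a model of an extension $L$ iff
$L \subseteq \Log(\bA)$.
A class of structures is the class of all models of some extension iff it
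is closed under definability and axiomatizable in each signature.
\end{lemma}
\begin{proof}
To evaluate a substitution instance of $A$ in $\bA$ is to evaluate $A$ in
a structure definable in $\bA$, and definability is transitive.
This gives the first sentence and the only if part of the second.
A class $\cC$ with the two properties is the class of models of
$\bigcap_{\bA \in \cC} \Log(\bA)$, since this extension contains the
axioms of $\cC$.
\qed
\end{proof}

In particular, an extension is paraconsistent iff it has an inconsistent
model.

\begin{lemma}
\label{lem-def}
Let $\bA$ and $\bB$ have the same $U$ and $G$, and let the relations of
$\bB^*$ be definable with parameters in $\bA^*$.
If $\bA$ is inconsistent or $\bB$ is consistent, then $\bB$ is definable
in $\bA$.
\end{lemma}
\begin{proof}
Let $P$ be a predicate of $\bB$.
By Lemma~\ref{lem-trans}, there are two-valued formulas $C_\vt$ and
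$C_\vb$ with parameters that hold in $\bA$ exactly where $P$ has value
$\vt$ and $\vb$, respectively.
If $\bB$ is consistent, then $P$ is given by $C_\vt$.
Otherwise some atomic formula $C$ with parameters has value $\vb$ in
$\bA$, and $P$ is given by $C_\vt \lor (C_\vb \land C)$.
\qed
\end{proof}

\subsection{Interpolation and the Beth property}

An extension $L$ has \emph{interpolation} if, whenever $A \vdash_L B$,
there is a $C$ with $A \vdash_L C$ and $C \vdash_L B$ whose predicate
symbols and free variables are common to $A$ and $B$.

A sentence $A(R)$ \emph{implicitly defines} the predicate symbol $R$ if
$A(R), A(R'), R(\bar x) \vdash_L R'(\bar x)$, where $R'$ is new.
A formula $B(\bar x)$ in the other symbols of $A$ \emph{explicitly
defines} $R$ if $A(R), R(\bar x) \vdash_L B$ and
$A(R), B \vdash_L R(\bar x)$.
$L$ has the \emph{Beth property} if each implicit definition yields an
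explicit one.
Interpolation implies the Beth property: take an interpolant for
$A(R) \land R(\bar x) \vdash_L A(R') \supset R'(\bar x)$.

\begin{lemma}
\label{lem-suff}
Suppose that a structure of signature $\Sigma_1 \cup \Sigma_2$ is a model
of $L$ whenever its reducts to $\Sigma_1$ and $\Sigma_2$ are.
Then $L$ has interpolation.
\end{lemma}
\begin{proof}
Suppose that $A \vdash_L B$ has no interpolant.
Call a formula common if its predicate symbols and free variables are
common to $A$ and $B$.
By compactness, there are a model $\bB$ of $L$ in the signature of $B$
and an assignment under which $B$ fails and all common $C$ with
$A \vdash_L C$ hold.
Let $\Delta$ be the set of all common formulas that hold there.
Since $A \nvdash_L \sn C$ for $C \in \Delta$, compactness gives a model
$\bA$ of $L$ in the signature of $A$ and an assignment under which $A$
and $\Delta$ hold.

Treat the free variables as constants.
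By Lemma~\ref{lem-trans}, $\bA^*$ and $\bB^*$ are elementarily equivalent
in their common language.
By Robinson's joint consistency theorem, their theories have a common
model, which is of the form $\bC^*$.
Then $\bC$ is a model of $L$ in which $A$ holds and $B$ fails, a
contradiction.
\qed
\end{proof}

\section{Limits to First-Order Maximality}
\label{sect-limits}

In this section, maximality is taken literally.
The maximal paraconsistent extensions of \LPQ\ within \FOCL\ are
determined first.
Then a limitation is established that does not depend on three-valued
semantics.

\subsection{The maximal extensions within classical logic}

For sizes $m$ and $n$, not both $0$, let $\bE_{m,n}$ be the countable
structure of signature $\{p\}$ in which $p$ has value $\vb$, $G$ has size
$m$, and $U \setminus G$ has size $n$.
Put $I_{m,n} = \FOCL \cap \Log(\bE_{m,n})$.

\begin{theorem}
\label{thm-ideal}
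The maximal elements among the paraconsistent extensions contained in
\FOCL\ are exactly the logics $I_{m,n}$.
In each of them $p, \neg p, A \vdash \F$ for every sentence $A$ that
holds in no finite structure.
\end{theorem}
\begin{proof}
A paraconsistent $L \subseteq \FOCL$ has a countable inconsistent model.
Some $\bE_{m,n}$ is definable in it, so $L \subseteq I_{m,n}$.
Each $I_{m,n}$ is paraconsistent.
If $(m,n) \neq (m',n')$, some pure sentence $E$ holds in $\bE_{m,n}$ and
fails in $\bE_{m',n'}$, and then $p \land \neg p \supset E$ belongs to
$I_{m,n}$ but not to $I_{m',n'}$.
This proves the first claim.

If $p, \neg p, A \nvdash \F$ in $I_{m,n}$, then $A$ holds in a structure
definable in $\bE_{m,n}$.
So the existential closure of a substitution instance of $A$ holds in
$\bE_{m,n}$.
By the finite model property of monadic logic, it holds in a finite
structure.
Hence $A$ holds in a finite structure.
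\qed
\end{proof}

So \LPQ\ is not maximal.
Moreover, in its maximal extensions one contradiction, on whatever
subject, trivializes every theory with an axiom of infinity.

\subsection{Recursively enumerable logics in general}

In this subsection only, the language may be any effectively given
relational first-order language that has $\neg$, $\land$, $\lor$,
$\forall$, and $\exists$.
Fix a recursively enumerable (r.e.) set of finitary rules on sequents
that includes weakening, cut, and substitution.
A \emph{system} is a set of sequents closed under these rules.
It is \emph{paraconsistent} if it omits $p, \neg p \vdash q$, and
\emph{maximally} so if, in addition, no paraconsistent system containing
it contains a further classically valid sequent.
A \emph{basic} sequent is one that is built with $\land$, $\lor$,
$\forall$, and $\exists$ only and is provable by their natural deduction
rules.

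\begin{theorem}
\label{thm-nogo}
Let $S$ be an r.e.\ maximally paraconsistent system that contains the
basic sequents.
Then, for some $n \geq 2$, $S$ contains
\[
p,\; \neg p,\; \forall x \bigvee_{i \leq n} D_i(x),\;
\exists x\, D_1(x), \ldots, \exists x\, D_n(x) \;\vdash\;
\exists x \bigvee_{i < j \leq n} (D_i(x) \land D_j(x))\;.
\]
\end{theorem}
\begin{proof}
Let $\varphi$ range over classical sentences in negation normal form,
without equality and with predicate symbols of positive arity.
Obtain $\varphi'$ by replacing each $\neg P$ by a new symbol $\bar P$.
Let $K_\varphi$ be the disjunction of the sentences
$\exists \bar x\,(P(\bar x) \land \bar P(\bar x))$ for $P$ in $\varphi$.
The sequent $p, \neg p, \varphi' \vdash K_\varphi$ is classically valid.
Let $X$ be the set of those $\varphi$ for which it belongs to $S$.

The set $X$ is r.e.
So is its complement, because $\varphi \notin X$ iff the system generated
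by $S$ and this sequent contains $p, \neg p \vdash q$.
Every unsatisfiable $\varphi$ belongs to $X$: a closed tableau for
$\varphi$ yields a proof of $\varphi' \vdash K_\varphi$ that uses an
elimination rule for each expansion step and introduction rules at the
end of each branch.
By Trakhtenbrot's theorem~\cite{Tra53}, no decidable set contains all
unsatisfiable sentences and no finitely satisfiable ones.
So some $\varphi \in X$ has a model $M$ with domain $\{1,\ldots,n\}$.
As equality is absent, we may take $n \geq 2$.

Let $\Pi$ be the premises of the displayed sequent other than $p$ and
$\neg p$, and let $O$ be its conclusion.
Write $D_{\bar\imath}(\bar x)$ for
$D_{i_1}(x_1) \land \cdots \land D_{i_k}(x_k)$.
Let $\sigma$ be the substitution
\[
P(\bar x) \mapsto
 O \lor \bigvee_{\bar\imath \in P^M} D_{\bar\imath}(\bar x)\;, \qquad
\bar P(\bar x) \mapsto
 O \lor \bigvee_{\bar\imath \notin P^M} D_{\bar\imath}(\bar x)\;.
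\]
By induction on subformulas $\psi$ of $\varphi$, if
$M \models \psi(\bar\imath)$ then
$\Pi, D_{\bar\imath}(\bar x) \vdash \sigma\psi'(\bar x)$ is basic.
The step for $\forall$ is a case distinction on the first member of
$\Pi$, and the step for $\exists$ uses one of the others.
So $\Pi \vdash \sigma\varphi'$ is basic.
So is $\sigma K_\varphi \vdash O$, because a tuple in $P^M$ and a tuple
outside it differ in some coordinate.
Substitution and two cuts give $p, \neg p, \Pi \vdash O$.
\qed
\end{proof}

For example, $I_{m,n}$ is not r.e.\ if $m$ or $n$ is $\infty$.

\section{Closed Classes of Classical Structures}
\label{sect-core}

This section is purely classical.
It is shown that a class of infinite structures with the closure
properties of Lemma~\ref{lem-models} is as large as possible if the
theorems of Beth and Robinson hold relative to it.
The former provides arbitrary structures on definable subsets.
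The latter provides the bijections that move them to the whole domain.

\subsection{Closed classes}

Fix sizes $m$ and $n$, at least one of which is $\infty$.
An \emph{$(m,n)$-structure} is a classical structure, in a finite
relational signature containing the unary symbol $G$, in which $G$ has
size $m$ and its complement has size $n$.
These two sets are called the \emph{colours}.
Definable will mean definable with parameters.
A non-empty class $\cK$ of $(m,n)$-structures is \emph{closed} if:
\begin{enumerate}
\item[(K1)]
$\cK$ is axiomatizable in each signature;
\item[(K2)]
if $M \in \cK$ has domain $U$ and $R_1,\ldots,R_k$ are definable in $M$,
then $(U,G,R_1,\ldots,R_k) \in \cK$.
\end{enumerate}
A closed class contains one, and hence every, $(m,n)$-structure of
signature $\{G\}$.
So it contains all $(m,n)$-structures whose relations other than $G$ are
finite.

$\cK$ has the \emph{Beth property} if, whenever
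$\theta(R) \land \theta(R')$ implies $R = R'$ throughout $\cK$, there is
a formula $\beta$, in $G$ and the symbols of the sentence $\theta$ other
than $R$, that defines $R$ in all members of $\cK$ satisfying $\theta$.
$\cK$ has \emph{joint consistency} if, whenever $M_1, M_2 \in \cK$ are
elementarily equivalent in their common signature, some member of $\cK$
satisfies the theories of both.

\subsection{Structures on definable subsets}

The next proof combines two known devices.
One is the approximation of a model by a finite chain of finite sets, as
in Kripke's notion of fulfillability~\cite{Put00}.
The other is the moving of a twist during a game, as in~\cite{CFI92}.

\begin{lemma}
\label{lem-ladder}
Let $\cK$ be closed and have the Beth property, and let $\varphi$ be a
satisfiable sentence without $G$.
Then some member of $\cK$ has a non-empty definable subset on which the
induced substructure satisfies $\varphi$.
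\end{lemma}
\begin{proof}
By passing to a Skolem normal form with new relation symbols, we may
assume that $\varphi$ is $\forall \bar x\, \exists \bar y\, \psi$ with
$\psi$ quantifier-free.
Take new unary symbols $V$, $T$, $C$, $R$ and new binary symbols $S$,
$H$, and write $H_u$ for $\{x \mid H(u,x)\}$.
Let $\theta(R)$ be the sentence stating that:
\begin{enumerate}
\item
the sets $H_u$ with $u \in V$ are non-empty and pairwise comparable
under inclusion;
\item
for each $u \in V \setminus T$, there is a $v \in V$ with $S(u,v)$;
\item
if $S(u,v)$, then for each $\bar x$ in $H_u$ there is a $\bar y$ in $H_v$
with $\psi(\bar x,\bar y)$;
\item
$R \subseteq V$, $R \cap T = C$, and $S(u,v)$ implies
$R(u) \leftrightarrow R(v)$.
\end{enumerate}

Suppose that some member of $\cK$ satisfies $\theta(R) \land \theta(R')$
with $R \neq R'$.
Let $I$ be the symmetric difference of $R$ and $R'$, and let
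$D = \bigcup_{u \in I} H_u$.
By~4, $I$ is a non-empty subset of $V \setminus T$.
By~2 and~4, each $u \in I$ has an $S$-successor in $I$.
By~1, $D$ is non-empty and each tuple from $D$ lies in a single $H_u$
with $u \in I$.
So, by~3, the substructure on $D$ satisfies $\varphi$, as required.

It remains to show that such a member exists.
If not, the Beth property gives a formula $\beta(u)$ without $R$ that
defines $R$ in all members of $\cK$ satisfying $\theta$.
Let $r$ be its quantifier rank and let $k = 2^{r+1}$.
In a model of $\varphi$, choose non-empty finite sets
$N_0 \subseteq \cdots \subseteq N_k$ such that, for $i < k$, each
$\bar x$ in $N_i$ has a witness $\bar y$ in $N_{i+1}$.
Inside an infinite colour of an $(m,n)$-structure of signature $\{G\}$,
place a copy of the substructure on $N_k$ and further distinct points
$a_0,\ldots,a_k,b_0,\ldots,b_k$.
Let $V$ consist of these further points, and put
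\begin{gather*}
T = \{a_k,b_k\}, \quad C = \{a_k\}, \quad R = \{a_0,\ldots,a_k\}, \\
S = \bigcup_{i < k} \{(a_i,a_{i+1}),(b_i,b_{i+1})\}, \quad
H = \bigcup_{i \leq k}\, \{a_i,b_i\} \times N_i\;.
\end{gather*}
All added relations are finite, so the resulting structure belongs to
$\cK$.
It satisfies $\theta$.
Hence $\beta(a_0)$ is true and $\beta(b_0)$ is false in its reduct $M$
without $R$.

For $0 \leq i < k$, let $s_i$ be the involution that exchanges $a_j$ and
$b_j$ for all $j \leq i$ and fixes all other points.
Its restriction to any set that avoids $a_{i+1}$ and $b_{i+1}$ is a
partial isomorphism of $M$.
In the $r$-round Ehrenfeucht--Fra\"{\i}ss\'e game on $(M,a_0)$ and
$(M,b_0)$, Duplicator maintains an interval $J$ such that each $s_i$ with
$i \in J$ maps the points chosen on one side to those chosen on the
other.
Initially $J = \{0,\ldots,k-1\}$.
When Spoiler chooses a point $d$, $s_i(d)$ takes at most two values for
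$i \in J$, each on a subinterval.
Duplicator answers with a value taken on at least half of $J$ and shrinks
$J$ accordingly.
At the end, $J$ contains two numbers $i$ and $i+1$.
As $s_i$ and $s_{i+1}$ agree on the chosen points, these avoid $a_{i+1}$
and $b_{i+1}$.
So Duplicator wins, and $\beta$ cannot distinguish $a_0$ from $b_0$.
This is a contradiction.
\qed
\end{proof}

\subsection{Bijections}

An \emph{enlargement} of $M \in \cK$ is a member of $\cK$ whose reduct to
the signature of $M$ is elementarily equivalent to $M$.
An enlargement of an enlargement is an enlargement.
By~(K2), every definable set or relation under discussion can be named by
a symbol, and this will be done tacitly.
The sizes of Boolean combinations of such sets are then the same in all
enlargements.

\begin{lemma}
\label{lem-bij}
Let $\cK$ be closed and have joint consistency, and let $X$ and $Y$ be
definable sets of the same size in $M \in \cK$.
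Then some enlargement of $M$ has a definable bijection from $X$ to $Y$.
\end{lemma}
\begin{proof}
The case of finite sets is trivial.
By~(K1), the structure to be enlarged may always be taken countable.
Call a set \emph{small} if each infinite colour has infinitely many
points outside it.

\smallskip\noindent
\emph{Step 1: the claim holds if $X$ and $Y$ are infinite and disjoint
and $X \cup Y$ is small.}
Choose increasing sequences of $k$-element sets $X_k$ and $Y_k$ with
unions $X$ and $Y$, and bijections $h_k : X_k \to Y_k$.
The structures $(U,G,X_k,Y_k,h_k)$ belong to $\cK$, and by~(K1) so does a
non-principal ultraproduct $M_1$ of them.
The cells determined by $G$, $X$, and $Y$ have the same sizes in $M_1$ as
in $M$.
For cells inside $X$, inside $Y$, or inside a finite colour, this is
because the sequences exhaust $X$ and $Y$.
The remaining cell of an infinite colour is infinite in $M_1$ by
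construction and in $M$ by smallness.
Now apply joint consistency to $M$ and $M_1$, with a new symbol for the
bijection.

\smallskip\noindent
\emph{Step 2: every infinite definable set $Z$ is split into two infinite
definable sets in some enlargement.}
If $Z$ is small, argue as in Step~1, with an increasing sequence of
$2k$-element sets that exhausts $Z$ and a new symbol that marks $k$
elements of each.
Otherwise $Z$ contains all but finitely many points of an infinite
colour.
An ultraproduct of structures in which $k$ points of that colour are
marked shows that some member of $\cK$ splits the colour into two
infinite sets.
By joint consistency over $\{G\}$, so does an enlargement of $M$.
This also splits $Z$.

\smallskip\noindent
\emph{Step 3: arbitrary infinite $X$ and $Y$.}
By Step~2, partition each infinite colour into three infinite
\emph{blocks}.
Up to finitely many points, $X$ is the union of its infinite
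intersections with blocks, and so is $Y$.
Hence further uses of Step~2 give partitions $X_1,\ldots,X_l$ of $X$ and
$Y_1,\ldots,Y_l$ of $Y$ into equally many infinite sets, each contained
in one block up to finitely many points.
For each $i$, take a block other than those of $X_i$ and $Y_i$, and let
$W_i$ be this block minus $X_i \cup Y_i$.
Then $W_i$ is infinite.
The sets $X_i \cup W_i$ and $W_i \cup Y_i$ are small, because each meets
only two blocks in an infinite set.
Successive uses of Step~1 give bijections $X_i \to W_i \to Y_i$ for all
$i$.
The union of their compositions is a definable bijection from $X$ to $Y$.
\qed
\end{proof}

\begin{theorem}
\label{thm-core}
A closed class with the Beth property and joint consistency contains all
$(m,n)$-structures.
\end{theorem}
\begin{proof}
Let $\cK$ be such a class.
By~(K1), it suffices to show that each sentence $\varphi$ that is true in
some $(m,n)$-structure is true in a member of $\cK$.
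Replace $G$ in $\varphi$ by a new symbol $G'$, and add a conjunct that
forces $G'$ and its complement to have sizes $m$ and $n$.
For an infinite size, use a new symbol for a linear order of the set
concerned that has no last element and a non-empty field.
The resulting sentence is satisfiable.
By Lemma~\ref{lem-ladder}, it is true on a definable subset $D$ of some
$M \in \cK$.

Now $G$ has the same size as $D \cap G'$, and its complement has the same
size as $D \setminus G'$.
By two uses of Lemma~\ref{lem-bij}, some enlargement of $M$ has a
definable bijection $h$ from its whole domain to $D$ that maps $G$ onto
$D \cap G'$.
Pull the relations on $D$ back along $h$.
The pullback of $G'$ is $G$, so by~(K2) this gives a member of $\cK$ that
satisfies $\varphi$.
\qed
\end{proof}

\section{The Extensions with Interpolation}
\label{sect-main}

The results of the previous section are now transferred to \LPQ.
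The classification comes first, followed by its consequences for
maximality and for classical logic.

\subsection{The classification}

Let $L$ be an extension with an infinite model of profile $\pi$, and let
$m$ and $n$ be the sizes in $\pi$.
For an $(m,n)$-structure $M$, let $M^\circ$ be the three-valued structure
with the same $U$ and $G$ in which the other relations of $M$ are
two-valued predicates.
If $\pi$ is the profile of inconsistent structures, $M^\circ$ also has a
new symbol $p$ with value $\vb$.
In either case $M^\circ$ has profile $\pi$.
Let $\cK_\pi$ be the class of all $M$ such that $M^\circ$ is a model
of~$L$.

\begin{lemma}
\label{lem-transfer}
A structure $\bB$ of profile $\pi$ is a model of $L$ iff
$\bB^* \in \cK_\pi$.
The class $\cK_\pi$ is closed.
It has the Beth property if $L$ has the Beth property, and it has joint
consistency if $L$ has interpolation.
\end{lemma}
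\begin{proof}
By Lemma~\ref{lem-def}, $\bB$ and $(\bB^*)^\circ$ are definable in each
other.
This gives the first claim and shows that $\cK_\pi$ is non-empty.
(K1) follows from Lemma~\ref{lem-trans}, and (K2) from
Lemmas~\ref{lem-models} and~\ref{lem-def}.

Let $E$ range over the pure sentences that hold in structures of profile
$\pi$.
For a classical sentence $\varphi$, let $\varphi^E$ be the conjunction of
$E$, the translation of $\varphi$ (reading each $R$ other than $G$ as
$R^+$), a sentence saying that the predicates in $\varphi$ are
two-valued, and, in the inconsistent case, $p \land \neg p$.
The models of $L$ in the signature of these sentences that satisfy
$\varphi^E$ for all $E$ are the structures $M^\circ$ with
$M \in \cK_\pi$ and $M \models \varphi$.

Suppose that $\theta(R) \land \theta(R')$ implies $R = R'$ throughout
$\cK_\pi$.
By compactness, $\theta^E$ implicitly defines $R$ in $L$ for some $E$.
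By Lemma~\ref{lem-trans}, an explicit definition translates into a
classical formula, in which the value of $p$ can be filled in.
This formula is as required for the Beth property of $\cK_\pi$.

Suppose that no member of $\cK_\pi$ satisfies the theories of both
$M_1 \in \cK_\pi$ and $M_2 \in \cK_\pi$.
By compactness, $\varphi_1^E \vdash_L \sn\varphi_2^E$ for some $E$ and
some $\varphi_i$ true in $M_i$.
An interpolant holds in $M_1^\circ$ and fails in $M_2^\circ$.
Its translation shows that $M_1$ and $M_2$ are not elementarily
equivalent in their common signature.
\qed
\end{proof}

A \emph{cardinality axiom} is a sentence of the form $E$ or
$p \land \neg p \supset E$, where $E$ is pure.

\begin{theorem}
\label{thm-main}
For each extension $L$ of \LPQ, the following are equivalent:
\begin{enumerate}
\item[(a)]
$L$ has interpolation;
\item[(b)]
whether a structure is a model of $L$ depends only on its profile;
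\item[(c)]
$L$ is generated by a set of cardinality axioms.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b).
Let $\bA$ be a model of $L$ and let $\bB$ have the same profile $\pi$.
If $\bA$ is finite, all relations on its domain are definable with
parameters, so by Lemma~\ref{lem-def} a copy of $\bB$ is definable in
$\bA$.
If $\bA$ is infinite, then $\bB^* \in \cK_\pi$ by
Lemma~\ref{lem-transfer} and Theorem~\ref{thm-core}.
In both cases $\bB$ is a model of $L$.

(b)$\Rightarrow$(a).
A structure of signature $\Sigma_1 \cup \Sigma_2$ has the same profile as
at least one of its reducts to $\Sigma_1$ and $\Sigma_2$.
So Lemma~\ref{lem-suff} applies.

(c)$\Rightarrow$(b).
Let $E$ be pure.
Then $E \in \Log(\bA)$ iff $E$ holds in $\bA$, and
$(p \land \neg p \supset E) \in \Log(\bA)$ iff $\bA$ is consistent or $E$
holds in $\bA$.
Both conditions depend only on the profile.
Now use Lemma~\ref{lem-models}.

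(b)$\Rightarrow$(c).
Let $L_0$ be generated by the cardinality axioms in $L$, and let $\bA$ be
a model of $L_0$.
Let $\Theta$ consist of the pure sentences that hold in $\bA$, together
with $p \land \neg p$ if $\bA$ is inconsistent.
If $\Theta$ held in no model of $L$, then by compactness $L_0$ would
contain $\sn E$ or, in the inconsistent case,
$p \land \neg p \supset \sn E$, for a pure $E$ that holds in $\bA$.
This is impossible by the previous paragraph.
So $\Theta$ holds in a model of $L$ in the signature of $\Theta$.
This model has the profile of $\bA$, so $\bA$ is a model of $L$.
Hence $L = L_0$.
\qed
\end{proof}

\subsection{The maximality of \LPQ}

Let \LPQc\ be the extension generated by $\forall x\, \sn\neg(x = x)$.
Its models are the structures with $G = \emptyset$, i.e.\ with two-valued
equality.
An extension is \emph{fully paraconsistent} if it has an inconsistent
model of each finite size $\geq 1$.

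\begin{corollary}
\label{cor-max}
\LPQc\ is fully paraconsistent and has interpolation, and no extension
that properly contains it has both properties.
\end{corollary}
\begin{proof}
The first claim is clear from Theorem~\ref{thm-main}.
Let $L \supseteq \LPQc$ have both properties.
It has models of signature $\{p\}$ with $p$ equal to $\vb$ in all finite
sizes and, by compactness, in size $\infty$.
Their reducts to the empty signature are consistent models.
So all profiles with $G = \emptyset$ occur, and $L = \LPQc$ by
Theorem~\ref{thm-main}.
\qed
\end{proof}

Neither property can be dropped, as is shown by \FOCL\ and by the logic
of the finite models of \LPQc.
For laws that do not mention equality, weaker assumptions suffice.

\begin{theorem}
\label{thm-beth}
Let $L$ be an extension with the Beth property, and let $A \in L$ be a
formula without equality.
If $L$ has an infinite inconsistent model, then $A$ is valid in \LPQ.
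If $L$ has an infinite model, then $A \in \FOCL$.
\end{theorem}
\begin{proof}
Let $\pi$ be the profile of the infinite model, and suppose that the
conclusion fails.
Let $\varphi$ be the classical sentence saying that $A$ fails under some
assignment and that, for each $P$ in $A$, $P^\vb \subseteq P^+$ (in the
first case) or $P^\vb = \emptyset$ (in the second).
It is satisfiable and contains neither $=$ nor $G$.
By Lemmas~\ref{lem-transfer} and~\ref{lem-ladder}, it is true on a
definable subset $D$ of some $M \in \cK_\pi$.
Map the domain onto $D$ by fixing $D$ and sending all other points to one
point of $D$, and pull the relations in $\varphi$ back along this map.
As $\varphi$ has no equality, it is true in the resulting structure.
So that structure is $\bC^*$ for a $\bC$ in which $A$ fails.
By Lemma~\ref{lem-def}, $\bC$ is definable in $M^\circ$.
Hence it is a model of $L$, a contradiction.
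\qed
\end{proof}

\subsection{Consequences for classical logic}

The models of \FOCL\ are the consistent structures, which can be regarded
as classical ones.

\begin{corollary}
\label{cor-classical}
An extension that contains \FOCL\ has interpolation iff it is generated
over \FOCL\ by pure sentences.
\end{corollary}
\begin{proof}
\FOCL\ is generated by $p \land \neg p \supset \F$ and contains every
$p \land \neg p \supset E$.
Now use Theorem~\ref{thm-main}.
\qed
\end{proof}

\begin{corollary}
\label{cor-classes}
Let $\cC$ be a class of classical structures, in finite relational
signatures, that is closed under definability with parameters and has no
finite bound on the size of its members.
If Craig's theorem holds for validity over $\cC$, then every sentence
with an infinite model has a model in $\cC$.
If Beth's theorem holds for validity over $\cC$, then every satisfiable
sentence is true on a definable subset of a member of $\cC$.
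\end{corollary}
\begin{proof}
The formulas true throughout $\cC$ form an extension $L$, which has an
infinite model by compactness.
A sentence that is true in a model of $L$ is true in a member of $\cC$.
Apply Theorem~\ref{thm-main} for the first claim and
Lemmas~\ref{lem-transfer} and~\ref{lem-ladder} for the second.
\qed
\end{proof}

A discretely ordered ring has the order property, the independence
property, infinitely many types, and an undecidable theory.
So both theorems fail over the stable, the NIP, the $\omega$-categorical,
and the automatic structures, for the same reason as over the finite
ones.

The Beth property cannot replace interpolation in Theorem~\ref{thm-main}.

\begin{proposition}
Some extension containing \FOCL\ has the Beth property and lacks
interpolation.
\end{proposition}
\begin{proof}
Call two points of a classical structure twins if exchanging them is an
automorphism.
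This is a definable equivalence relation.
The class $\cC$ of structures with no finite bound on the size of their
twin classes is axiomatizable and closed under definability.
It contains some infinite structures but no linear order, so its logic
lacks interpolation by Theorem~\ref{thm-main}.

Let $\theta(R)$ implicitly define $R$ over $\cC$, let $(M,R) \in \cC$
satisfy $\theta$, and let $\tau$ exchange two twins of $M$.
Then $(M,R,\tau R)$ is definable in $(M,R)$ and satisfies
$\theta(\tau R)$, so $\tau R = R$.
Thus $(M,R)$ has the same twins as $M$.
Consequently, if $(M,R)$ and $(M,R')$ belong to $\cC$ and satisfy
$\theta$, then $(M,R,R') \in \cC$ and so $R = R'$.
Beth's classical theorem, applied to $\theta$ together with the axioms of
$\cC$, gives an explicit definition.
\qed
\end{proof}

\section{Extensions without Equality}
\label{sect-noeq}

Without equality, individuals can no longer be counted and the
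classification becomes a finite list.
An \emph{equality-free extension} is defined like an extension, with only
equality-free formulas allowed as members and in substitutions.
Its models, interpolation, and the Beth property are defined accordingly.
As before, it is determined by its models, and these are closed under
equality-free definability.
All structures in this section have $G = \emptyset$.

Two points are \emph{indiscernible} if replacing one by the other in an
argument place never changes the value of a predicate.
This is an equivalence relation, given by a two-valued equality-free
formula.
The number of its classes is the \emph{width} of the structure.
A \emph{congruence} is an equivalence relation contained in it.
A quotient by a congruence satisfies the same equality-free sentences as
the original structure.

For sizes $\kappa \geq \lambda$, consider the consistent structures of
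width at most $\kappa$ together with all structures of width at most
$\lambda$.
This class is axiomatizable without equality and closed under
equality-free definability.
So it is the class of models of an equality-free extension
$L_{\kappa,\lambda}$.
Table~\ref{table-six} lists six of these.

\begin{table}[!t]
\caption{The equality-free extensions with the Beth property}
\label{table-six}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}c}
\hline
logic & description & interpolation \\
\hline
$L_{\infty,\infty}$ & \LPQ & yes \\
$L_{\infty,1}$ &
 \LPQ\ with $p \land \neg p \supset (Q(x) \supset Q(y))$ & no \\
$L_{\infty,0}$ & \FOCL & yes \\
$L_{1,1}$ & \LPQ\ with $Q(x) \supset Q(y)$ & yes \\
$L_{1,0}$ & \FOCL\ with $Q(x) \supset Q(y)$ & yes \\
$L_{0,0}$ & the trivial logic & yes \\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm-six}
The equality-free extensions with the Beth property are exactly the six
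logics in Table~\ref{table-six}.
Those with interpolation are exactly the five other than $L_{\infty,1}$.
\end{theorem}
\begin{proof}
Let $L$ have the Beth property.
Let $\cC$ be the class of structures that become models of $L$ when a new
symbol $\approx$ is interpreted as identity.
By Lemma~\ref{lem-models}, $\cC$ is the class of models of an extension
$L^= \supseteq L$ in the language with equality.
If $\approx$ is a two-valued congruence in a model of $L$, then the
quotient belongs to $\cC$.

$L^=$ has the Beth property.
Indeed, let $A(R)$ implicitly define $R$ in $L^=$.
Replace $=$ by $\approx$, and add a conjunct saying that $\approx$ is a
two-valued congruence for $R$ and the predicates of $A$.
Passing to quotients shows that the result implicitly defines $R$ in $L$.
In an explicit definition, put $=$ back for $\approx$.

Let $\kappa$ be the supremum of the widths of the models of $L$ and let
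$\lambda$ be that of its inconsistent models, with $0$ for the empty
supremum.
Quotients by indiscernibility show that these are also the suprema of the
sizes of the members and the inconsistent members of $\cC$.
Every structure of width at most $\lambda$ is a model of $L$.
For $\lambda = \infty$, this follows from compactness and
Theorem~\ref{thm-beth}.
For finite $\lambda$, such a structure satisfies the same equality-free
sentences as one with exactly $\lambda$ points, and by
Lemma~\ref{lem-def} a copy of the latter is definable in an inconsistent
member of $\cC$.
In the same way, every consistent structure of width at most $\kappa$ is
a model of $L$.
So $L = L_{\kappa,\lambda}$.

Suppose that $2 \leq \lambda < \infty$.
Consider the conjunction of $p \land \neg p$ with the sentence saying
that $R$ is a two-valued equivalence relation with exactly $\lambda$
classes.
It implicitly defines $R$, because in a structure of width at most
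$\lambda$ such a relation must be indiscernibility.
It holds in some model of $L$, and there $R$ is not constant.
But an equality-free formula in $p$ alone has a constant value.
This contradicts the Beth property.
The same argument without $p \land \neg p$ excludes
$2 \leq \kappa < \infty$.
So $L$ occurs in the table.

Conversely, Craig's theorem holds for classical logic without equality
when a truth constant is present~\cite[Theorem~2.2]{tCC25}.
This gives interpolation for $L_{\infty,0}$.
It also gives interpolation for $L_{\infty,\infty}$: translate by
Lemma~\ref{lem-trans}, assume $P^\vb \subseteq P^+$ on each side for the
symbols of that side, and translate the interpolant back.
In a structure of width~$1$, each predicate has a single value, and these
values determine the values of all formulas.
So, for $L_{1,1}$ and $L_{1,0}$, an interpolant for $A \vdash B$ is the
sentence saying that the common predicates have values that they have in
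some model where $A$ holds.
The case of $L_{0,0}$ is trivial.

In $L_{\infty,1}$, an interpolant for
$p \land \neg p \vdash Q(x) \supset Q(y)$ would be equivalent to $\F$ or
$\sn\F$, and neither is one.
Finally, let $A(R)$ implicitly define $R$ in $L_{\infty,1}$.
Let $B_0$ and $B_1$ be explicit definitions in the larger logics
$L_{\infty,0}$ and $L_{1,1}$, and let the sentence $W$ say that the
predicates of $A$ other than $R$ are constant.
Consider a model, in the signature of $A$, in which $A$ holds.
If it has width~$1$, then $W$ holds and $B_1$ defines $R$.
Otherwise it is consistent and $B_0$ defines $R$.
In that case $W$ fails, for else $R$ would be constant too.
Hence $(W \land B_1) \lor (\sn W \land B_0)$ explicitly defines $R$.
\qed
\end{proof}

\section{Other Three-Valued Logics}
\label{sect-other}

In this section, the property in Corollary~\ref{cor-max} is shown to
separate logics whose propositional fragments are all maximal.

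A \emph{standard logic} has the language of \LPQ\ and the structures with
$G = \emptyset$.
Its connectives are given by three-valued tables, and its quantifiers by
functions of the set of values of the instances.
The requirements are that $\F$ has value $\vf$, that all operations are
classical on $\{\vt,\vf\}$, that $\neg\vb \neq \vf$, and that holding
obeys the classical clauses for $\land$, $\lor$, $\supset$, $\forall$,
and $\exists$.
This leaves a choice between $\vt$ and $\vb$ in 13 entries for the
connectives and in 6 entries for the quantifiers.
So there are $2^{19}$ standard logics, one of which is \LPQc.
Extensions and the related notions are defined as before.

Given a standard logic, let $\cP$ be the least family of sets of truth
values that contains $\{\vt,\vf\}$ and $\{\vb\}$ and that, with $X$ and
$Y$, contains all non-empty subsets of $X$ and the sets
\[
\{\neg x \mid x \in X\}, \quad
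\{x \circ y \mid x \in X,\, y \in Y\}, \quad
\{Q(Z) \mid \emptyset \neq Z \subseteq X\},
\]
for each binary connective $\circ$ and quantifier $Q$.
The logic is \emph{rich} if $\{\vt,\vb,\vf\} \in \cP$.

\begin{theorem}
\label{thm-rich}
A standard logic has no fully paraconsistent proper extension with
interpolation iff it is rich.
\end{theorem}
\begin{proof}
The proofs leading to Corollary~\ref{cor-max} use the particular tables
of \LPQ\ only in Lemma~\ref{lem-def}, and there only when $\bA$ is
inconsistent.
For the if part, it therefore suffices to prove that case for a rich
logic.
If the domain $U$ has one point, all predicates are constant and there is
nothing to prove.
Otherwise, call a set $X$ of truth values \emph{realizable} if every
function $U^k \to X$ whose fibres are definable in $\bA^*$ is given in
$\bA$ by a formula with parameters.
It must be shown that $\{\vt,\vb,\vf\}$ is realizable.
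Suppose that it is not.

The sets $\{\vt,\vf\}$ and $\{\vb\}$ are realizable, and so are subsets
of realizable sets.
Let $X$ and $Y$ be realizable.
For a function $g$ into $\{x \circ y \mid x \in X,\, y \in Y\}$ with
definable fibres, write each value $v$ as $x_v \circ y_v$.
Then $g$ is obtained by applying $\circ$ to the functions
$\bar d \mapsto x_{g(\bar d)}$ and $\bar d \mapsto y_{g(\bar d)}$.
Negation is treated likewise.
For such a function $g$ into
$\{Q(Z) \mid \emptyset \neq Z \subseteq X\}$, write each value $v$ as
$Q(\{x_v,x'_v\})$, which is possible because $X$ has at most two
elements.
Fix $e_0 \in U$, and let $g'(\bar d,e)$ be $x_{g(\bar d)}$ if $e = e_0$
and $x'_{g(\bar d)}$ otherwise.
Then $g$ is obtained by applying $Q$ to the last argument of $g'$.
So all members of $\cP$ are realizable, which contradicts richness.

For the only if part, suppose that the logic is not rich.
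Let $\cC$ be the class of structures in which the range of each predicate
belongs to $\cP$.
By induction, the range of each formula in such a structure belongs to
$\cP$.
So $\cC$ is closed under definability.
It is also axiomatizable, and hence the class of models of an extension.
This extension is proper, because no predicate takes three values in a
member of $\cC$.
It is fully paraconsistent because $\{\vb\} \in \cP$, and it has
interpolation by Lemma~\ref{lem-suff}.
\qed
\end{proof}

In P$^1$~\cite{Set73}, no connective ever gives the value $\vb$.
In Ciore~\cite{CGF21}, a connective gives $\vb$ only if all its arguments
are $\vb$.
In both cases $\cP$ consists of $\{\vb\}$ and the non-empty subsets of
$\{\vt,\vf\}$, whichever quantifiers are chosen.
So no standard logic with the connectives of P$^1$ or Ciore is maximal in
the sense in which \LPQc\ is.

\section{Concluding Remarks}
\label{sect-concl}

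The extensions of \LPQ\ by axiom schemas that have interpolation have
been classified, for relational languages with and without equality.
At first order, the demand to keep as much of classical logic as possible
cannot be met literally by an axiomatizable logic with the basic laws,
unless contradictions are allowed to bound the domain.
\LPQc\ does meet it once the comparison is confined to logics that have
interpolation and tolerate contradictions on every finite domain.

The decisive step, Theorem~\ref{thm-core}, is a statement about classical
structures.
This supports the view taken in~\cite{Mid20} that \LPQ\ is best
understood through its embedding into classical logic.

Two questions are left open.
One is which extensions with equality have the Beth property.
The other is which logics have interpolation among those that add rules
to \LPQ\ and give up some of its natural deduction rules.

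\begin{thebibliography}{99}

\bibitem{AAZ11a}
Arieli, O., Avron, A., Zamansky, A.:
Maximal and premaximal paraconsistency in the framework of three-valued
semantics. Studia Logica \textbf{97}, 31--60 (2011)

\bibitem{AAZ11b}
Arieli, O., Avron, A., Zamansky, A.:
Ideal paraconsistent logics. Studia Logica \textbf{99}, 31--60 (2011)

\bibitem{BC04}
Batens, D., De Clercq, K.:
A rich paraconsistent extension of full positive logic.
Logique et Analyse \textbf{185--188}, 227--257 (2004)

\bibitem{CFI92}
Cai, J., F\"urer, M., Immerman, N.:
An optimal lower bound on the number of variables for graph
identification. Combinatorica \textbf{12}, 389--410 (1992)

\bibitem{CCM07}
Carnielli, W.A., Coniglio, M.E., Marcos, J.:
Logics of formal inconsistency.
In: Handbook of Philosophical Logic, vol.~14, pp.~1--93. Springer (2007)

\bibitem{tCC25}
ten Cate, B., Comer, J.:
Interpolation in first-order logic. arXiv:2510.03822 (2025)

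\bibitem{CK90}
Chang, C.C., Keisler, H.J.:
Model Theory, 3rd edn. North-Holland (1990)

\bibitem{CGF21}
Coniglio, M.E., Gomez-Pereira, G.T., Figallo, M.:
Some model-theoretic results on the 3-valued paraconsistent first-order
logic QCiore. Review of Symbolic Logic \textbf{14}, 187--224 (2021)

\bibitem{dC74}
da Costa, N.C.A.:
On the theory of inconsistent formal systems.
Notre Dame Journal of Formal Logic \textbf{15}, 497--510 (1974)

\bibitem{DOt85}
D'Ottaviano, I.M.L.:
The completeness and compactness of a three-valued first-order logic.
Revista Colombiana de Matem\'aticas \textbf{19}, 77--94 (1985)

\bibitem{Gur84}
Gurevich, Y.:
Toward logic tailored for computational complexity.
In: Computation and Proof Theory. Lecture Notes in Mathematics,
vol.~1104, pp.~175--216. Springer (1984)

\bibitem{Haj77}
H\'ajek, P.:
Generalized quantifiers and finite sets.
In: Set Theory and Hierarchy Theory, pp.~91--104. Wroc{\l}aw (1977)

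\bibitem{Mak77}
Maksimova, L.L.:
Craig's theorem in superintuitionistic logics and amalgamable varieties
of pseudo-Boolean algebras. Algebra and Logic \textbf{16}, 427--455 (1977)

\bibitem{Mak97}
Maksimova, L.L.:
Interpolation in superintuitionistic predicate logics with equality.
Algebra and Logic \textbf{36} (1997)

\bibitem{Mid20}
Middelburg, C.A.:
A classical-logic view on a paraconsistent logic. arXiv:2008.07292 (2020)

\bibitem{Pri79}
Priest, G.:
The logic of paradox.
Journal of Philosophical Logic \textbf{8}, 219--241 (1979)

\bibitem{Put00}
Putnam, H.:
Nonstandard models and Kripke's proof of the G\"odel theorem.
Notre Dame Journal of Formal Logic \textbf{41}, 53--58 (2000)

\bibitem{Set73}
Sette, A.M.:
On the propositional calculus P$^1$.
Mathematica Japonicae \textbf{18}, 173--180 (1973)

\bibitem{Tra53}
Trakhtenbrot, B.A.:
On recursive separability.
Doklady Akademii Nauk SSSR \textbf{88}, 953--956 (1953)

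\bibitem{Vaa25}
V\"a\"an\"anen, J.:
Interpolation in model theory. arXiv:2507.19097 (2025)

\end{thebibliography}

\end{document}
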